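\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Nor}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\tolaw}{\xrightarrow{\mathcal L}}
\newcommand{\DAN}{\mathrm{DAN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{When Are Moran's $I$ and Assortativity Asymptotically Standard Normal in Large Networks?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ait Braham, Rivest and Duchesne showed that Moran's $I$ and Newman's assortativity have standard normal null limits when the node attribute is Gaussian and the network satisfies a spectral condition and a variance bound. We give necessary and sufficient conditions for non-Gaussian attributes. When the variance is finite, the spectral condition and a sharp version of the variance bound characterize the standard normal limit of both statistics, apart from two explicit exceptional cases. For Moran's $I$, we extend the characterization to the whole domain of attraction of the normal law, and to arbitrary laws under a bound on the degree variance. When the attribute has an infinite variance, the limiting variance depends jointly on its tail and on the network, and we compute it. In this domain of attraction and under the spectral condition, Moran's test never exceeds its level asymptotically, whereas the assortativity test can. A finite variance is exactly the assumption under which the Gaussian theorem for Moran's $I$ stays true on all networks.
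\end{abstract}

\section{Introduction}

A test of association between a network and a node attribute is usually read against a normal table. For which networks, and for which laws of the attribute, is that table the right one? For Student's statistic, Gin\'e, G\"otze and Mason \cite{GGM} showed that the attribute must be centered and in the domain of attraction of the normal law. On a network, the answer has to involve the topology as well.

Two common statistics are Moran's $I$ \cite{Moran} and Newman's assortativity \cite{Newman}. The moments and the limiting normality of Moran's $I$ were studied by Cliff and Ord \cite{CO}. Sen \cite{Sen} and Kelejian and Prucha \cite{KP} allowed non-normal data, with at least four moments and conditions that amount to bounded degrees. Recently, Ait Braham, Rivest and Duchesne \cite[Theorem~2]{ARD} treated both statistics on general networks. They assume that the attribute is Gaussian, that no eigenvalue of a centered adjacency matrix dominates, and that the standard deviation of the statistic is at least of order $1/n$. They leave open the non-Gaussian case with growing degrees, even under a fourth moment.

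The problem is connected to the theory of quadratic forms. For a form with zero diagonal in i.i.d.\ variables of finite variance, the sufficiency of the spectral condition is classical \cite{Rotar,deJong,BGK}. The closest converse is due to Bhattacharya, Das, Mukherjee and Mukherjee \cite{BDMM}. For an uncentered adjacency matrix and a finite variance, they find all limit laws and show that the spectral condition is necessary unless the variables are Rademacher. Athreya et al.\ \cite{Athreya} characterize the normality of monochromatic edge counts. These converses do not cover the two statistics considered here, which have signed coefficients, a nonzero diagonal and a random denominator. With an infinite variance, sample autocorrelations, which correspond to the path network, were studied by Davis and Resnick \cite{DR85,DR86}. Dong, Heiny and Yao \cite{DHY} treat heavy-tailed self-normalized quadratic forms on a scale where the off-diagonal part vanishes. For a network test, that part carries the fluctuations.

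This paper proves a normal approximation for attributes in the domain of attraction of the normal law (Theorem~\ref{thm:clt}), and the matching necessary conditions (Theorem~\ref{thm:iff}). The proofs combine inequalities for centered adjacency matrices, a truncation whose level varies from node to node, a martingale central limit theorem and a change of measure.

\section{The two statistics}

\subsection{Notation}

The network is simple and deterministic, with $n$ nodes and $m_n\ge1$ edges. We often omit the index $n$, and we use the following notation.
\begin{itemize}
\item $A=(a_{ij})$ is the adjacency matrix, $d=A\one$ is the degree vector, and $N=2m_n$.
\item $\bar d=N/n$, $s_d^2=n^{-1}\sum_i(d_i-\bar d)^2$ and $CV_d=s_d/\bar d$.
\item $M=\mathbf I-\one\one^\top/n$ is the centering matrix.
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
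\item For bounded deterministic sequences, $W_n\simeq\Nor(a_n,s_n^2)$ means that $\E e^{itW_n}-e^{ita_n-t^2s_n^2/2}\to0$ for every real $t$.
\end{itemize}
Under the null hypothesis, the entries of $Y=(Y_1,\dots,Y_n)^\top$ are independent with a common nondegenerate law $F$ that does not depend on $n$. The letter $C$ denotes constants that do not depend on $n$.

\subsection{A common form for $r_n$ and $I_n$}

For a probability vector $\pi$, put
\[
B=(\mathbf I-\pi\one^\top)A(\mathbf I-\one\pi^\top),\qquad
S_n=\sum_i\pi_i(Y_i-\pi^\top Y)^2,\qquad
T_n=\frac{Y^\top BY}{NS_n}.
\]
The choice $\pi=\one/n$ gives $B=MAM$, and $T_n$ is Moran's $I_n$. The choice $\pi=d/N$ gives $B=A-dd^\top/N$, and $T_n$ is the assortativity $r_n$. From now on $T_n$ is one of these two, and every quantity is computed from its own $\pi$. The standardization of \cite{ARD} is
\[
\mu(T_n)=\frac{\tr B}{N}=-\|\pi\|^2,\qquad
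\sigma^2(T_n)=\frac{2\|B\|_F^2}{N^2},\qquad
T_n^*=\frac{T_n-\mu(T_n)}{\sigma(T_n)},
\]
and we set $T_n^*=0$ if $S_n=0$. Let $b=B/\|B\|_F$. The network hypotheses of \cite{ARD} are the spectral condition
\begin{equation}\label{eq:spec}
\lambda_n^*:=\|b\|\longrightarrow0
\end{equation}
and the variance bound
\begin{equation}\label{eq:side}
\liminf_n n\,\sigma(T_n)>0 .
\end{equation}
Let $b^\circ$ be $b$ with its diagonal set to zero, and let $e_i=b_{ii}-\pi_i\tr b$. Expanding $S_n$ gives
\begin{equation}\label{eq:identity}
\sqrt2\,S_nT_n^*=Y^\top b^\circ Y+\sum_ie_iY_i^2+(\tr b)(\pi^\top Y)^2 .
\end{equation}

\subsection{Truncated moments}

The law $F$ is in the domain of attraction of the normal law, written $F\in\DAN$, when
\[
\ell(x)=\E[Y_1^2;\,Y_1^2\le x]
\]
is slowly varying at infinity. This class is invariant under translation. It contains every law with a finite variance, as well as Student's $t_2$ law and the Pareto law of index $2$. Its members have a finite mean. Since both statistics are location invariant, we take $\E Y_1=0$ whenever $F\in\DAN$.

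Let $L_n$ be the largest solution of $L=\ell(nL)$. It exists because $\ell$ is nondecreasing and $\ell(x)=o(x)$, and $L_n\to\E Y_1^2\in(0,\infty]$. We measure the importance of node $i$ by
\begin{equation}\label{eq:q}
q_i=\frac1n+\pi_i+h_i+|e_i|,\qquad\text{where } h_i=\sum_jb_{ij}^2,
\end{equation}
and truncate its attribute accordingly:
\begin{equation}\label{eq:X}
X_i=L_n^{-1/2}\,Y_i\,1\{q_iY_i^2\le L_n\},\qquad \tau_i=\E X_i^2=\ell(L_n/q_i)/L_n\le1 .
\end{equation}
The limits are described by three deterministic numbers,
\[
\theta_n=\sum_i\pi_i\tau_i,\qquad
\beta_n=\frac1{\sqrt2}\sum_ie_i\tau_i,\qquad
v_n=\sum_{i\ne j}b_{ij}^2\,\E\bigl[X_i^2X_j^2;\,|b_{ij}X_iX_j|\le1\bigr].
\]
Observe that $0\le v_n\le1$.

\section{Closed forms for two families of networks}\label{sec:ex}

The following networks are used in Section~\ref{sec:app} to illustrate the theorems.

\subsection{Regular network}\label{sec:reg}

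If all degrees equal $\bar d$, then $r_n=I_n$, $B=A-(\bar d/n)\one\one^\top$, $e_i=0$ and $q_i=3/n$. Moreover,
\[
\|B\|_F^2=\bar d(n-\bar d),\qquad \|B\|\le\min(\bar d,n-\bar d),\qquad
\frac{2|\mu(I_n)|^3}{\sigma^2(I_n)}=\frac{\bar d}{n(n-\bar d)} .
\]
Thus \eqref{eq:spec} holds if $\bar d/n$ tends to $0$ or to $1$. The edges carry a fraction $1-\bar d/n$ of $\sum b_{ij}^2$.

\subsection{Core--periphery network}\label{sec:core}

Take a complete network on $k$ core nodes, and attach $s=\lfloor k/\log k\rfloor$ leaves to each of them. Then $n=k(s+1)$ and $N=k(k-1+2s)$. Consider $r_n$, and let $A'$ be the adjacency matrix of the pendant edges. Between distinct core nodes, $B_{ij}=\{k-(s-1)^2\}/N$. Summing over the blocks,
\[
\|B-A'\|_F^2=O(k+s^4/k^2+s)=o(ks),\qquad \|A'\|_F^2=2ks,\qquad \|A'\|=\sqrt s .
\]
Hence \eqref{eq:spec} and \eqref{eq:side} hold as $k\to\infty$, and the pendant edges carry a fraction $1-o(1)$ of $\sum b_{ij}^2$. In contrast, the core carries a fraction $1-o(1)$ of $\sum\pi_i$. Finally, $\|e\|_1=O(\sqrt{s/k})\to0$, and $q_i$ is of order $1/k$ in the core and $1/n$ at the leaves.

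\section{Asymptotic normality of $r_n$ and $I_n$ for a general attribute law}

We begin with the denominators. The new results of this section are proved in Section~\ref{sec:proofs}.

\begin{lemma}[Behavior of the denominators]\label{lem:den}
If $F\in\DAN$ and \eqref{eq:spec} holds, then $S_n/L_n-\theta_n\to0$ in probability. For $I_n$, $\theta_n\to1$. For $r_n$, $\theta_n\to1$ if $F$ has a finite variance or if $CV_d=O(1)$, and $\liminf\theta_n>0$ if $\ell(x^2)=O(\ell(x))$ and no node is isolated.
\end{lemma}

For the numerators we use the martingale theorem of \cite{McLeish}; see \cite[Theorem~3.2 and the remarks after it]{HH}.

\begin{theorem}[McLeish]\label{thm:mcl}
For each $n$, let $D_{n1},\dots,D_{nn}$ be martingale differences with $\E\max_jD_{nj}^2=O(1)$. If $\max_j|D_{nj}|\to0$ and $\sum_jD_{nj}^2\to s^2$ in probability, for a constant $s\ge0$, then $\sum_jD_{nj}\tolaw\Nor(0,s^2)$.
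\end{theorem}

Our two main results follow.

\begin{theorem}[Normal approximation]\label{thm:clt}
Let $F\in\DAN$ and assume \eqref{eq:spec}.
\begin{enumerate}
\item[(a)] Moran's statistic satisfies $I_n^*\simeq\Nor(0,v_n)$.
\item[(b)] If $\liminf\theta_n>0$, the assortativity satisfies $r_n^*\simeq\Nor(\beta_n/\theta_n,\,v_n/\theta_n^2)$.
\item[(c)] If $F$ has a finite variance, both statistics satisfy
\[
T_n^*\simeq\Nor\Bigl(0,\;1-\frac{2|\mu(T_n)|^3}{\sigma^2(T_n)}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Necessary and sufficient conditions]\label{thm:iff}
Assume that $F$ is not uniform on two points and that $m_n\sigma(T_n)\to\infty$.
\begin{enumerate}
\item[(a)] Let $F$ have a finite variance. For either statistic, $T_n^*\tolaw\Nor(0,1)$ if and only if \eqref{eq:spec} holds and
\begin{equation}\label{eq:sharp}
|\mu(T_n)|^3/\sigma^2(T_n)\longrightarrow0 .
\end{equation}
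\item[(b)] Let $F\in\DAN$. Then $I_n^*\tolaw\Nor(0,1)$ if and only if \eqref{eq:spec} holds and $v_n\to1$.
\item[(c)] Make no assumption on the tails of $F$. Suppose that, for some $c_0<1/4$ and every large $n$,
\begin{equation}\label{eq:deg}
s_d^2\le c_0\,\bar d\,(n-1-\bar d).
\end{equation}
Then $I_n^*\tolaw\Nor(0,1)$ if and only if $F\in\DAN$, \eqref{eq:spec} holds and $v_n\to1$.
\end{enumerate}
\end{theorem}

The assumption $m_n\sigma(T_n)\to\infty$ says that $\|B\|_F\to\infty$. It follows from \eqref{eq:spec}, because $\|B\|\ge1$ by Lemma~\ref{lem:graph} below. Section~\ref{sec:exc} shows that neither of the two standing assumptions can be removed. Condition \eqref{eq:deg} holds for all regular networks. It also holds when $\max_id_i\le(n-1)/5$, since $s_d^2\le\bar d(\max_id_i-\bar d)$. Apart from Theorem~\ref{thm:iff}(c), both theorems are valid along any subsequence of sizes.

Because $v_n\le1$, Theorem~\ref{thm:clt}(a) shows that the usual one-sided and two-sided Moran tests, at any level below $1/2$, are asymptotically exact or conservative throughout $\DAN$. The next corollary gives the exact range of validity of the theorem of \cite{ARD} for $I_n$.

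\begin{corollary}[The moment threshold]\label{cor:moment}
The convergence $I_n^*\tolaw\Nor(0,1)$ holds for every sequence of networks satisfying \eqref{eq:spec} and \eqref{eq:side} if and only if $F$ has a finite variance. For such a law, $r_n^*\tolaw\Nor(0,1)$ under \eqref{eq:spec} and \eqref{eq:side} whenever no node is isolated.
\end{corollary}

The dependence of the limit on the unknown tail can be removed by studentizing, in the spirit of the heteroskedasticity-robust statistic of \cite{KP}.

\begin{corollary}[Studentized statistics]\label{cor:stud}
Let $F\in\DAN$, and assume \eqref{eq:spec} and $\liminf v_n>0$. For either choice of $\pi$, with $\hat Y_i=Y_i-\pi^\top Y$,
\[
\frac{\sum_{i\ne j}B_{ij}\hat Y_i\hat Y_j}{\bigl(2\sum_{i\ne j}B_{ij}^2\hat Y_i^2\hat Y_j^2\bigr)^{1/2}}\tolaw\Nor(0,1).
\]
\end{corollary}

\section{Applications of Theorems \ref{thm:clt} and \ref{thm:iff}}\label{sec:app}

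\subsection{Attributes with a finite variance}

Suppose that $\bar d=o(n)$, $\max_id_i=o(\sqrt N)$ and $CV_d=O(1)$, as in \cite[Corollary~1]{ARD}. For both statistics, $\|B-A\|_F=O(\bar d)=o(\sqrt N)$ and $\|A\|\le\max_id_i$. Hence \eqref{eq:spec} holds, $\sigma^2(T_n)\sim1/m_n$ and $\mu(T_n)/\sigma(T_n)\to0$. Theorem~\ref{thm:clt}(c) gives $\sqrt{m_n}\,T_n\tolaw\Nor(0,1)$. This answers the question in the conclusion of \cite{ARD}, with two moments in place of four.

For $I_n$, condition \eqref{eq:sharp} reads $n^{3/2}\sigma(I_n)\to\infty$, which is weaker than \eqref{eq:side}. Take a regular network of degree $n-k$ with $k=o(n)$, so that $\sigma(I_n)\sim\sqrt{2k}\,n^{-3/2}$ and \eqref{eq:side} fails. The limit of $I_n^*$ is $\Nor(0,1)$ if $k\to\infty$, and $\Nor(0,1-1/k)$ if $k$ is fixed.

For $r_n$, condition \eqref{eq:side} is not sufficient when isolated nodes are allowed, even for Gaussian attributes. A complete network on $\lfloor\sqrt n\rfloor$ nodes, with all other nodes isolated, satisfies \eqref{eq:spec} and \eqref{eq:side}, yet its assortativity is constant. Condition \eqref{eq:sharp} excludes this case.

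\subsection{The networks of Section \ref{sec:ex} with an infinite variance}

Let $F$ be the $t_2$ law, for which $\ell(x)\sim\log x$ and $L_n\sim\log n$. If $q_i=n^{-\alpha_i+o(1)}$, then $\E[X_i^2;X_i^2\le n^x]\to\min(x,\alpha_i)$ for $x\ge0$. So the law of $\log X_i^2/\log n$, weighted by $X_i^2$, converges to Lebesgue measure on $[0,\alpha_i]$. If also $b_{ij}^2=n^{-\alpha+o(1)}$, it follows that
\begin{equation}\label{eq:area}
\E\bigl[X_i^2X_j^2;|b_{ij}X_iX_j|\le1\bigr]\longrightarrow
\operatorname{area}\{(x,y)\in[0,\alpha_i]\times[0,\alpha_j]:x+y\le\alpha\}.
\end{equation}

For a regular network with $\bar d=o(n)$ and $\bar d=n^{\gamma+o(1)}$, we have $\alpha_i=1$, and $\alpha=1+\gamma$ on the edges. Therefore
\[
I_n^*\tolaw\Nor\bigl(0,\;1-\tfrac12(1-\gamma)^2\bigr).
\]
The limiting variance increases from $1/2$ for bounded degrees to $1$ for nearly linear degrees.

For the core--periphery network, $\alpha_i=1/2$ in the core and $\alpha_i=1$ at the leaves, while $\alpha=1$ on the pendant edges. Thus $\theta_n\to1/2$, $\beta_n\to0$ and, by \eqref{eq:area}, $v_n\to3/8$. Theorem~\ref{thm:clt}(b) gives
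\[
r_n^*\tolaw\Nor(0,3/2).
\]
The two-sided assortativity test of nominal level $5\%$ then has a limiting level of about $11\%$, although the network satisfies both hypotheses of \cite{ARD}. Corollary~\ref{cor:stud} restores the nominal level in both examples.

\subsection{The two exceptional cases}\label{sec:exc}

Let $F$ be uniform on $\{-1,1\}$. Join node $1$ to nodes $2,\dots,k+1$, where $k=\lfloor\sqrt n\rfloor$, and leave the others isolated. Then $\lambda_n^*\to1/\sqrt2$, but $I_n^*=Y_1k^{-1/2}\sum_{j=2}^{k+1}Y_j+o_P(1)$ is asymptotically standard normal. This is the exception found in \cite{BDMM}.

If the only edge joins nodes $1$ and $2$, and $F$ has mean $0$ and variance $1$, then $m_n\sigma(I_n)\to1$ and $I_n^*\tolaw Y_1Y_2$. Pinelis \cite{Pinelis} constructed a symmetric law for which this product is exactly standard normal.

\section{The proofs}\label{sec:proofs}

\subsection{Inequalities for the centered adjacency matrices}

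Without a fourth moment, the diagonal term of \eqref{eq:identity} must be controlled through $\|e\|_1$. This is where we use that $A$ has entries $0$ and $1$. The squaring argument below is borrowed from proofs of the Friedgut--Kalai--Naor theorem \cite{FKN}.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(a)] For both statistics, $\sum_ie_i=0$, $\|B\|\ge1$ and
\[
\|e\|_1\le14,\qquad\|e\|_\infty\le2\lambda_n^*,\qquad\|\pi\|\,|\tr b|\le1 .
\]
\item[(b)] For $I_n$, with $\rho=\bar d/n$,
\[
\|e\|_1\le C\bigl\{\lambda_n^*+\sqrt{\rho(1-\rho)}\bigr\},\qquad n\|e\|_\infty\le7/\{\rho(1-\rho)\}.
\]
\item[(c)] For $r_n$, $\|\pi\|_\infty^2\le2\lambda_n^*$. If $\lambda_n^*\le1/2$, then $\|\pi\|^2\le3N^{-1/2}$.
\end{enumerate}
In particular $\sum_iq_i\le17$, and \eqref{eq:spec} implies $\max_iq_i\to0$.
\end{lemma}

\begin{proof}
The identity $\sum e_i=0$ is immediate. If $u$ is the difference of the coordinate vectors of two adjacent nodes, then $u^\top Bu\le u^\top Au=-2$, so $\|B\|\ge1$. The last sentence follows from (a), (c), $\sum h_i=1$ and $h_i\le\|b\|^2$.

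\emph{Moran's statistic.} Put $x_i=d_i/n$ and $y_i=x_i-\rho$. Then
\[
B_{ij}=a_{ij}-\rho-y_i-y_j\in[-2,2],\qquad e_i=-2y_i/\|B\|_F,
\]
and orthogonality gives
\begin{equation}\label{eq:anova}
n^2\rho(1-\rho)=\|B\|_F^2+2n\|y\|^2 .
\end{equation}
Since $a_{ij}^2=a_{ij}$, we have $(\rho+y_i+y_j)^2=a_{ij}-2a_{ij}B_{ij}+B_{ij}^2$. Multiply this matrix identity by $M$ on both sides and use $MAM=MBM$. We obtain $2yy^\top=MGM$, where $G_{ij}=B_{ij}(1-2a_{ij}+B_{ij})$. Hence $2\|y\|^2\le3\|B\|_F$. By \eqref{eq:anova}, which also gives $\|B\|_F\le n/2$,
\[
n\rho(1-\rho)\le\tfrac72\|B\|_F .
\]
The $x_i$ lie in $[0,1]$ and have mean $\rho$, so $\|y\|_1\le2n\rho(1-\rho)$ by convexity. Thus
\begin{equation}\label{eq:e1}
\|e\|_1\le4n\rho(1-\rho)/\|B\|_F\le14,
\end{equation}
and $|y_i|\le1$ gives the second bound of (b). The rest of (a) follows from $|b_{ii}|\le\lambda_n^*$ and $|\tr b|\le\sqrt n$.

For the first bound of (b), assume $\rho\le0.1$. Split the nodes into
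\[
K_1=\{x_i>0.6\},\qquad K_2=\{0.2<x_i\le0.6\},\qquad K_3=\{x_i\le0.2\},
\]
so that $|K_3|\ge n/2$. On $K_1\times K_1$ we have $B_{ij}\le-0.1$, whence $|K_1|\le10\|B\|$. On $K_2\times K_3$ we have $|B_{ij}|\ge0.1$, whence $n|K_2|\le200\|B\|_F^2$. Every edge within $K_3$ has $B_{ij}\ge0.6$. Counting edges,
\[
n^2\rho\le2n|K_1|+2n|K_2|+3\|B\|_F^2\le20n\|B\|+403\|B\|_F^2 .
\]
Divide by $n\|B\|_F$ and use \eqref{eq:anova} and \eqref{eq:e1}. This count does not use the zero diagonal of $A$. For $\rho\ge0.9$ it therefore applies to $\one\one^\top-A$, which replaces $B$ by $-B$. For $0.1<\rho<0.9$, \eqref{eq:e1} suffices.

\emph{Assortativity.} Put $p=\|\pi\|^2$. Now $B=A-N\pi\pi^\top$ and $e_i\|B\|_F=N\pi_i(p-\pi_i)$. Also
\[
|\sqrt N-Np|\le\|B\|_F\le\sqrt N+Np\le2N,\qquad N\|\pi\|_\infty^2=\max_i|B_{ii}|\le\|B\| .
\]
These give $\|e\|_\infty\le\lambda_n^*$ and the first part of (c). The second part follows from
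\[
Np\le\|A\|+\|B\|\le\sqrt N+\lambda_n^*(\sqrt N+Np).
\]
By Jensen's inequality, $\|\pi\|\,|\tr B|=Np^{3/2}\le N(\sum\pi_i^4)^{1/2}\le\|B\|_F$.

It remains to bound $\|e\|_1$. If $Np\le\sqrt N/2$, then $\|B\|_F\ge Np$ and $\|e\|_1\le2$. Otherwise,
\[
\sum_{i,j}\pi_i\pi_j(1-a_{ij})=\frac1N\sum_{i,j}a_{ij}B_{ij}\le\frac{\|B\|_F}{\sqrt N}\le2p\|B\|_F .
\]
Since $|N\pi_i\pi_j-1|\le|B_{ij}|+1-a_{ij}$, the Jensen and Cauchy--Schwarz inequalities give
\[
\sum_i\pi_i|Np\,\pi_i-1|\le\sum_{i,j}\pi_i\pi_j|N\pi_i\pi_j-1|\le3p\|B\|_F .
\]
Under the weights $\pi_i$, the numbers $\pi_i$ have mean $p$. Their mean absolute deviation from $p$ is at most twice that from $1/(Np)$. Hence $\|e\|_1\le6$.
\end{proof}

\subsection{Truncation and proof of Lemma \ref{lem:den}}

In Lemmas~\ref{lem:trunc} and~\ref{lem:quad}, the $q_i$ are any numbers with $q_i\ge1/n$ and $\sum_iq_i=O(1)$, and $X_i$ and $\tau_i$ are given by \eqref{eq:X}. Write $\xi_i=X_i-\E X_i$ and $\psi(t)=\min(|t|,|t|^3)$.

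\begin{lemma}\label{lem:trunc}
Let $F\in\DAN$, and suppose that $\max_iq_i\to0$ or that $\E Y_1^2=\infty$. Then
\begin{equation}\label{eq:trunc}
\PP(X\ne L_n^{-1/2}Y)\to0,\qquad\max_i\frac{|\E X_i|}{\sqrt{q_i}}\to0,\qquad\sum_iq_i^2\,(\E X_i^4+\E\xi_i^4)\to0 .
\end{equation}
For each $\eta>0$ there is a $K$ such that, for all large $n$, all $i$ and all real $t$,
\begin{equation}\label{eq:psi}
\E\psi(tX_i)\le\eta t^2+Kt^4 .
\end{equation}
\end{lemma}

\begin{proof}
For $F\in\DAN$, both $x^{1/2}\E[|Y_1|;Y_1^2>x]$ and $x^{-1/2}\E[|Y_1|^3;Y_1^2\le x]$ are $o(\ell(x))$ as $x\to\infty$ \cite[Lemma~1]{CSW}. Their sum is $x\,\E\psi(Y_1/\sqrt x)$, which is also at most $\sqrt x\,\E|Y_1|$. So for each $\eta>0$ there is a $K$ such that this sum is at most $\eta\ell(x)+K/x$ for all $x>0$. Taking $x=L_n/t^2$ gives
\begin{equation}\label{eq:psiY}
\E\psi(tY_1/\sqrt{L_n})\le\eta t^2+Kt^4/L_n^2\qquad(t^2\ge1/n).
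\end{equation}
Under either hypothesis $\max_iq_i/L_n^2\to0$, so that
\[
\epsilon_n:=\max_iq_i^{-1}\,\E\psi\bigl(\sqrt{q_i/L_n}\,Y_1\bigr)\to0 .
\]
From the definition of $\psi$ and $\E Y_1=0$,
\[
\PP(q_iY_i^2>L_n)\le\epsilon_nq_i,\qquad|\E X_i|\le\epsilon_n\sqrt{q_i},\qquad q_i\E X_i^4\le\sqrt{q_i}\,\E|X_i|^3\le\epsilon_n .
\]
Together with $\E\xi_i^4\le16\E X_i^4$, this proves \eqref{eq:trunc}. For $t^2\ge q_i$, \eqref{eq:psi} follows from \eqref{eq:psiY}, as $L_n$ is bounded away from zero. For $t^2<q_i$, $\E\psi(tX_i)\le|t|^3\E|X_i|^3\le\epsilon_nt^2$.
\end{proof}

We record two consequences of \eqref{eq:trunc} and Chebyshev's inequality. First, if $|w_i|\le q_i$, then
\begin{equation}\label{eq:lln}
\sum_iw_i(X_i^2-\tau_i)=o_P(1),\qquad\sum_iw_i(\xi_i^2-\tau_i)=o_P(1).
\end{equation}
Second, $\|\E X\|\to0$. So for a vector $w$ and a symmetric matrix $c$ with $\|w\|+\|c\|_F=O(1)$,
\begin{equation}\label{eq:center}
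L_n^{-1/2}w^\top Y+L_n^{-1}Y^\top cY=w^\top\xi+\xi^\top c\,\xi+o_P(1).
\end{equation}

Now let $q_i$ be given by \eqref{eq:q}. Suppose that Lemma~\ref{lem:trunc} applies and that $\|\pi\|\to0$. Both are true under \eqref{eq:spec}. They are also true for $I_n$ on any network when $F\in\DAN$ has an infinite variance. We have $\E(\pi^\top X)^2\le\|\pi\|^2(1+\|\E X\|^2)$ and $|\tr b|\le1/\|\pi\|$. Hence $\pi^\top X$ and $(\tr b)(\pi^\top X)^2$ are $o_P(1)$. Equations \eqref{eq:identity}, \eqref{eq:lln} and \eqref{eq:center} then give
\begin{equation}\label{eq:repr}
\frac{S_n}{L_n}=\theta_n+o_P(1),\qquad
\sqrt2\,\frac{S_n}{L_n}\,T_n^*=\xi^\top b^\circ\xi+\sqrt2\,\beta_n+o_P(1).
\end{equation}

To finish the proof of Lemma~\ref{lem:den}, we examine $\theta_n$. For fixed $K$, at most $17n/K$ nodes have $q_i>K/n$. The others have $\tau_i\ge\ell(nL_n/K)/\ell(nL_n)\to1$. Thus $n^{-1}\sum_i(1-\tau_i)\to0$. Since
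\[
0\le1-\theta_n\le\|\pi\|\Bigl\{\sum_i(1-\tau_i)\Bigr\}^{1/2},
\]
we get $\theta_n\to1$ whenever $n\|\pi\|^2=O(1)$. This covers $I_n$, even without \eqref{eq:spec}, and $r_n$ when $CV_d=O(1)$. If the variance is finite, then $\min_i\tau_i\to1$, because $\max_iq_i\to0$.

Finally, suppose that no node is isolated, so that $N\ge n$. At most $17n^{1/4}$ nodes have $q_i>n^{-1/4}$. By Lemma~\ref{lem:graph}(c) and the Cauchy--Schwarz inequality, their total $\pi$-weight tends to zero. For the other nodes, $\tau_i\ge\ell(n^{1/4}L_n)/\ell(nL_n)$. This ratio is bounded away from zero if $\ell(x^2)=O(\ell(x))$. \qed

\subsection{A central limit theorem for the numerators}

The martingale decomposition below is the usual one for quadratic forms \cite{deJong,KP,BGK}. With an infinite variance, however, its quadratic variation can concentrate well below its expectation. The linear term is included for use in the proof of Theorem~\ref{thm:iff}.

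\begin{lemma}\label{lem:quad}
Let $F\in\DAN$. Let $c$ be symmetric with zero diagonal, and let $w$ be a vector, with $w_i^2+\sum_jc_{ij}^2\le q_i$ for all $i$. Assume that $\max_iq_i\to0$ and $\|c\|\to0$. Put
\[
V(x)=\sum_{i,j}c_{ij}^2x_i^2x_j^2,\qquad v=\sum_{i,j}c_{ij}^2\,\E[X_i^2X_j^2;|c_{ij}X_iX_j|\le1].
\]
Then $V(X+z)=v+o_P(1)$ for any random vectors $z$ with $\|z\|_\infty=o_P(1)$, and
\[
w^\top\xi+\xi^\top c\,\xi\simeq\Nor\Bigl(0,\sum_iw_i^2\tau_i+2v\Bigr).
\]
If $F$ has a finite variance, then $\min_i\tau_i\to1$ and $v=\|c\|_F^2+o(1)$.
\end{lemma}

\begin{proof}
The last sentence follows by dominated convergence.

\emph{Step 1: the sum of squares.} Condition on $X_i$ and apply \eqref{eq:psi}:
\[
\sum_{i,j}\E\psi(c_{ij}X_iX_j)\le\eta\|c\|_F^2+K\sum_iq_i^2\E X_i^4 .
\]
As $\eta$ is arbitrary, the left side tends to zero. Let $V'$ be $V(X)$ with the terms larger than $1$ removed. Then $\PP(V'\ne V(X))\to0$ and $\E V'=v$. Terms with disjoint indices are independent, so
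\[
\Var V'\le2\sum_{i,j}\E\psi(c_{ij}X_iX_j)+4\sum_iq_i^2\E X_i^4\to0 .
\]
Thus $V(X)=v+o_P(1)$. Since $V(x)^{1/2}=\|\diag(x)\,c\diag(x)\|_F$,
\[
|V(X+z)^{1/2}-V(X)^{1/2}|\le2\|z\|_\infty\Bigl(\sum_iq_iX_i^2\Bigr)^{1/2}+\|z\|_\infty^2\|c\|_F=o_P(1).
\]
This proves the first claim. In particular, $V(\xi)=v+o_P(1)$.

\emph{Step 2: the martingale differences.} Write
\[
w^\top\xi+\xi^\top c\,\xi=\sum_jU_j\xi_j,\qquad U_j=w_j+2\sum_{i<j}c_{ij}\xi_i .
\]
We have $\sum_j\E U_j^2=O(1)$, so $\E\max_j(U_j\xi_j)^2=O(1)$. Also
\[
\sum_j\E U_j^4\le C\sum_iq_i^2(1+\E\xi_i^4)\to0 .
\]
By \eqref{eq:psi}, $\sum_j\E\psi(U_jX_j)\to0$, and so $\max_j|U_jX_j|=o_P(1)$. Since $\|\E X\|\to0$, we also have $\max_j|U_j\xi_j|=o_P(1)$.

\emph{Step 3: the quadratic variation.} Expanding $U_j^2$ gives
\[
\sum_jU_j^2\xi_j^2=\sum_jw_j^2\xi_j^2+2V(\xi)+\sum_jW_j\xi_j^2,
\]
where
\[
W_j=4w_j\sum_{i<j}c_{ij}\xi_i+4\sum_{\substack{i,k<j\\ i\ne k}}c_{ij}c_{kj}\xi_i\xi_k,\qquad\E W_j^2\le48q_j^2 .
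\]
By \eqref{eq:lln}, Step 1 and Theorem~\ref{thm:mcl}, applied along subsequences, it remains to show that $\sum_jW_j\xi_j^2=o_P(1)$.

The martingale $\sum_jW_j(\xi_j^2-\E\xi_j^2)$ has second moment at most $48\sum_jq_j^2\E\xi_j^4\to0$. Let $\Delta$ be the strictly lower triangular part of $c$, and let $\Lambda=\diag(\E\xi_j^2)$. Then $\sum_jW_j\E\xi_j^2$ equals $4w^\top\Lambda\Delta\xi$ plus four times the off-diagonal part of the form $\xi^\top\Delta^\top\Lambda\Delta\,\xi$. Its second moment is at most $\|\Delta\|^2(16\|w\|^2+32\|c\|_F^2)$.

Finally, $\|\Delta\|\to0$. This is a case of Macaev's theorem on triangular truncation \cite{GK}, and we recall the short argument. Let $J=\Delta-\Delta^\top$, and let $\|\cdot\|_{(4)}$ be the Schatten $4$-norm. As $c+J=2\Delta$ is nilpotent and $J$ is antisymmetric,
\[
0=\tr(c+J)^4=\|c\|_{(4)}^4+4\tr(c^2J^2)+2\tr(cJcJ)+\|J\|_{(4)}^4 .
\]
H\"older's inequality gives $\|J\|_{(4)}^2\le6\|c\|_{(4)}^2$. Therefore $\|\Delta\|\le2\|c\|_{(4)}\le2(\|c\|\,\|c\|_F)^{1/2}\to0$.
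\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

Since $\|b^\circ\|\le2\lambda_n^*$, Lemma~\ref{lem:quad} applies with $c=b^\circ$ and $w=0$. It gives $\xi^\top b^\circ\xi\simeq\Nor(0,2v_n)$. By \eqref{eq:repr}, for either statistic,
\[
T_n^*\simeq\Nor(\beta_n/\theta_n,v_n/\theta_n^2)\qquad\text{if }\liminf\theta_n>0 .
\]
This proves (b).

For $I_n$ we know that $\theta_n\to1$. Since $\sqrt2\beta_n=-\sum_ie_i(1-\tau_i)$, Lemma~\ref{lem:graph}(b) gives
\[
|\beta_n|\le C\min\Bigl\{\lambda_n^*+\sqrt{\rho(1-\rho)},\ \frac{1-\theta_n}{\rho(1-\rho)}\Bigr\}\le C\bigl\{\lambda_n^*+(1-\theta_n)^{1/3}\bigr\}\to0 .
\]
This proves (a).

With a finite variance, $\min_i\tau_i\to1$. Hence $\theta_n\to1$, $\beta_n\to0$ and $v_n=1-\sum_ib_{ii}^2+o(1)$. Now $b_{ii}=e_i+\pi_i\tr b$ and $\|e\|^2\le28\lambda_n^*\to0$. Thus
\[
\sum_ib_{ii}^2=(\tr b)^2\|\pi\|^2+o(1)=2|\mu(T_n)|^3/\sigma^2(T_n)+o(1),
\]
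which proves (c). \qed

\subsection{Proof of Theorem \ref{thm:iff}}

Sufficiency follows from Theorem~\ref{thm:clt}. Assume from now on that $T_n^*\tolaw\Nor(0,1)$. In (a) and (b) it is enough to prove \eqref{eq:spec}, since Theorem~\ref{thm:clt} then forces the remaining condition. In (c) it is enough to prove that $F\in\DAN$.

We first exclude large eigenvalues whose eigenvectors are spread over many nodes. The argument is a variant of Cram\'er's change of measure.

\begin{lemma}\label{lem:tilt}
For each $n$, let $\xi_1,\dots,\xi_n$ be any independent centered variables with $\E\xi_i^2\le1$. Suppose that
\[
P_n=\xi^\top b^\circ\xi+\sum_iw_i\xi_i^2+z_n\tolaw\Nor(0,2),
\]
where $w$ and $z_n$ are deterministic and $\|w\|_1+|z_n|=O(1)$. Let $u=u^{(n)}$ be unit vectors such that
\begin{equation}\label{eq:lind}
\sum_iu_i^2\,\E[\xi_i^2;|u_i\xi_i|\le\eta]\to1\qquad\text{for every }\eta>0 .
\end{equation}
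Then $u^\top b^\circ u\to0$.
\end{lemma}

\begin{proof}
Suppose that $|u^\top b^\circ u|\ge\delta>0$ along a subsequence. Fix $t\ge1$ and put $g_i=tu_i\xi_i1\{|tu_i\xi_i|\le1/2\}$. Let $\mathbb Q$ have density $\prod_i(1+g_i-\E g_i)$ with respect to $\PP$. Each factor lies in $[0,2]$, and the second moment of the density is at most $\prod_i(1+t^2u_i^2)\le e^{t^2}$.

Under $\mathbb Q$ the $\xi_i$ are independent, with second moments at most $2$. Their means are $\nu_i=tu_i\E[\xi_i^2;|tu_i\xi_i|\le1/2]$. We have $\|\nu\|\le t$, and $\|\nu-tu\|\to0$ by \eqref{eq:lind}. Hence $\xi^\top b^\circ\xi$ has $\mathbb Q$-mean $t^2u^\top b^\circ u+o(1)$ and $\mathbb Q$-variance at most $8t^2+8$. Consequently
\[
\E_{\mathbb Q}|P_n-t^2u^\top b^\circ u|\le Ct+o(1),
\]
with $C$ independent of $t$. For large fixed $t$, this gives $\mathbb Q(|P_n|\ge\delta t^2/2)\ge1/2$ for all large $n$ in the subsequence. By the Cauchy--Schwarz inequality, $\PP(|P_n|\ge\delta t^2/2)\ge e^{-t^2}/4$. The limit of the left side is at most $2e^{-\delta^2t^4/16}$, a contradiction for large $t$.
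\end{proof}

If $u$ is a unit eigenvector of a principal submatrix of $b^\circ$, with an eigenvalue of modulus at least $\delta$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:deloc}
u_i^2\le h_i/\delta^2 .
\end{equation}

\subsubsection*{Part (a)}

Take $\E Y_1^2=1$. As in \cite{BDMM}, we treat a few influential nodes separately. We use two facts about $G=\|\sum_iY_ig_i\|^2$, where the $g_i$ are deterministic vectors with $\sum_i\|g_i\|^2\le C$.
\begin{enumerate}
\item[(U1)] The family of all such $G$ is uniformly integrable. To see this, split $Y_i$ into a bounded centered part and a centered part of small variance. The first sum has a bounded fourth moment and the second has a small second moment.
\item[(U2)] If a sequence of such $G$ converges in probability to a constant, then $\max_i\|g_i\|\to0$. Indeed, $\E|G-\E G|\to0$ by (U1), while $\E[G\mid Y_i]-\E G=\|g_i\|^2(Y_i^2-1)$. Here $\E|Y_1^2-1|>0$, because $F$ is not uniform on two points.
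\end{enumerate}

\emph{Step 1: reduction to a quadratic form.} For the assortativity, $|r_n^*|\le2/\sigma(r_n)$, so a normal limit forces $\sigma(r_n)\to0$. Since $\sigma(r_n)\ge\sqrt2\|\pi\|_\infty^2$, we have $\|\pi\|_\infty\to0$ for both statistics. The weak law for weighted sums gives $S_n\to1$ in probability. Then \eqref{eq:identity} and Lemma~\ref{lem:graph}(a) give
\[
P_n:=Y^\top b^\circ Y+\sum_ie_iY_i^2\tolaw\Nor(0,2).
\]
With $\xi=Y$, condition \eqref{eq:lind} holds whenever $\|u\|_\infty\to0$. So Lemma~\ref{lem:tilt} and \eqref{eq:deloc} show that, for any sets of nodes $R=R_n$,
\begin{equation}\label{eq:sub}
\max_{i\in R}h_i\to0\quad\Longrightarrow\quad\|b^\circ_{RR}\|\to0 .
\end{equation}
Since $b_{ii}^2\le h_i$, it now suffices to show that $\max_ih_i\to0$. We show that every subsequence has a further subsequence along which this holds.

\emph{Step 2: the influential nodes.} Put $\delta_n=\|\pi\|_\infty+\|B\|_F^{-1/2}$, which tends to zero, and $k=\lfloor\delta_n^{-1/2}\rfloor$. Let $H$ consist of the $k$ nodes with the largest $q_i$, and let $R$ be its complement. Then $\max_{i\in R}q_i\le17/k\to0$, so $\|b^\circ_{RR}\|\to0$ by \eqref{eq:sub}.

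For $I_n$, put $f=0$. For $r_n$, put $f=(N/\|B\|_F)^{1/2}\pi$ and $\omega=\sqrt N/\|B\|_F$. In the second case,
\begin{equation}\label{eq:f}
b=\frac{A}{\|B\|_F}-ff^\top,\qquad f_i\le1,\qquad\bigl|\omega-\|f\|^2\bigr|\le1,\qquad\pi_i\omega=\frac{f_i}{\|B\|_F^{1/2}},
\end{equation}
so that $0\le e_i+f_i^2=\pi_i\|f\|^2\le\delta_n$. In both cases, therefore, all the numbers $b_{ij}+f_if_j$ and $e_i+f_i^2$ are $O(\delta_n)$. As $k\delta_n\to0$,
\begin{equation}\label{eq:HH}
\|b_{HH}\|_F=\|f_H\|^2+o(1),
\end{equation}
and in particular $\|f_H\|$ is bounded. Moreover, the terms of $P_n$ that involve only $Y_H$ add up to $-\zeta_n^2+o_P(1)$, where $\zeta_n=f_H^\top Y_H$. With $w=2b_{RH}Y_H$ and $z_n=\sum_{i\in R}e_i$, the weak law gives
\[
P_n=z_n-\zeta_n^2+w^\top Y_R+Y_R^\top b^\circ_{RR}Y_R+o_P(1).
\]

We have $\E\|w\|^2\le4$. By (U1), the variables $w_j^2/h_j$ with $h_j>0$ are uniformly integrable. Hence, for $\eta>0$,
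\[
\PP(\|w\|_\infty>\eta)\le\eta^{-2}\sum_{j\in R}\E[w_j^2;|w_j|>\eta]\to0 .
\]
Lemma~\ref{lem:quad} and \eqref{eq:center} apply to $c=b^\circ_{RR}$ and to every deterministic sequence $w$ with $\|w\|=O(1)$ and $\|w\|_\infty\to0$. For this, extend $c$ and $w$ by zeros and use the weights $1/n+w_i^2+\sum_jc_{ij}^2$ in place of $q_i$. Since the sequence is arbitrary, they also apply conditionally on $Y_H$. With $\Gamma_n=\|w\|^2+2\|b^\circ_{RR}\|_F^2$, we obtain
\[
\E e^{itP_n}-\E\exp\{it(z_n-\zeta_n^2)-t^2\Gamma_n/2\}\to0 .
\]
Pass to a subsequence along which $(\zeta_n,\Gamma_n)\tolaw(\zeta,\Gamma)$, $z_n\to z$, $2\|b^\circ_{RR}\|_F^2\to\gamma$, and $\|f_H\|$ converges. If $Z$ is standard normal and independent of $(\zeta,\Gamma)$, then
\begin{equation}\label{eq:mix}
z-\zeta^2+\sqrt\Gamma\,Z\sim\Nor(0,2).
\end{equation}

\emph{Step 3: $\|f_H\|\to0$.} Only $r_n$ is concerned. Suppose that the limit is positive. By \eqref{eq:f}, the rows of $A/\|B\|_F$ indexed by $H$ have total squared norm $\omega^2\sum_{i\in H}\pi_i\le\omega k\delta_n$. Hence
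\[
\|f_H\|\,\|f\|\le1+\{(1+\|f\|^2)k\delta_n\}^{1/2}.
\]
It follows that $\|f\|$ and $\omega$ are bounded, and then that $\E\|w+2\zeta_nf_R\|^2\le4\omega k\delta_n\to0$. Along a further subsequence $\|f_R\|^2\to\alpha$, so that $\Gamma=\gamma+4\alpha\zeta^2$. Taking moment generating functions in \eqref{eq:mix} shows that
\[
\phi(t)=\log\E\exp\{-t(1-2\alpha t)\zeta^2\}
\]
is a polynomial of degree at most two. If $\alpha>0$, it vanishes at $0$ and at $1/(2\alpha)$, so it is a multiple of $t(1-2\alpha t)$. If $\alpha=0$, it is convex and nonpositive on $[0,\infty)$, so it is linear. In either case the logarithm of the Laplace transform of $\zeta^2$ is linear on an interval, and $\zeta^2$ is constant. By (U2), $\max_{i\in H}f_i\to0$. Lindeberg's theorem then shows that $\zeta$ is a nondegenerate normal variable, which is a contradiction.

\emph{Step 4: conclusion.} Now $\zeta=0$, and \eqref{eq:mix} gives $\E e^{-t^2\Gamma/2}=e^{-t^2}$ for all $t$. Thus $\Gamma=2$, and $\|w\|^2$ converges in probability to a constant. By (U2), $\max_{i\in H}\sum_{j\in R}b_{ij}^2\to0$. By \eqref{eq:HH}, $\|b_{HH}\|_F\to0$. Hence $\max_ih_i\to0$, as required.

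\subsubsection*{Part (b)}

By part (a), we may assume that $\E Y_1^2=\infty$. Then \eqref{eq:repr} and $\theta_n\to1$ hold on every network, so
\[
\xi^\top b^\circ\xi+\sqrt2\beta_n\tolaw\Nor(0,2),\qquad\beta_n=O(1).
\]
The variance of the left side is $2\sum_{i\ne j}b_{ij}^2\E\xi_i^2\,\E\xi_j^2\le2$. The variance is lower semicontinuous under convergence in law, so it tends to $2$. Therefore
\[
\sum_ib_{ii}^2\to0,\qquad\sum_ih_i(1-\E\xi_i^2)\to0 .
\]
Suppose that $\|b^\circ\|\ge\delta>0$ along a subsequence, and let $u$ be a unit eigenvector for an eigenvalue of largest modulus. By \eqref{eq:deloc} and \eqref{eq:trunc},
\[
1-\sum_iu_i^2\E[\xi_i^2;|u_i\xi_i|\le\eta]\le\frac1{\delta^2}\sum_ih_i(1-\E\xi_i^2)+\frac1{\eta^2\delta^4}\sum_iq_i^2\E\xi_i^4\to0 .
\]
This contradicts Lemma~\ref{lem:tilt}. Hence $\|b^\circ\|\to0$, and \eqref{eq:spec} follows.

\subsubsection*{Part (c)}

We work conditionally on $S_n>0$, an event whose probability tends to one. Put
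\[
\hat Y=MY,\qquad\kappa_n=\sum_i\hat Y_i^4\big/\|\hat Y\|^4,\qquad g=\bar d(n-1-\bar d).
\]
Given the order statistics, the values are assigned to the nodes uniformly at random. The randomization moments of Cliff and Ord \cite{CO}, written for an adjacency matrix and $n\ge4$, state that $I_n$ then has mean $-1/(n-1)$ and variance
\[
\frac{2n^3}{(n-1)(n-2)(n-3)N^2}\Bigl\{\frac{n^2-3n+3}{n(n-1)}\,g-2s_d^2-\kappa_n(g-4s_d^2)\Bigr\}.
\]
By \eqref{eq:anova}, $\|B\|_F^2=g+\bar d-2s_d^2$. Under \eqref{eq:deg}, it follows that
\[
\Var I_n^*\le\{1+o(1)\}\{1-(1-4c_0)\E\kappa_n\}.
\]
Lower semicontinuity of the variance forces $\E\kappa_n\to0$. Since $\|Y\|\ge\|\hat Y\|$ and $\|Y\|\ge\sqrt n\,|\pi^\top Y|$,
\[
\|Y\|_\infty/\|Y\|\le\kappa_n^{1/4}+n^{-1/2}=o_P(1).
\]
O'Brien's theorem \cite{OBrien} states that $\max_{i\le n}Y_i^2/\sum_{i\le n}Y_i^2\to0$ in probability if and only if $\E[Y_1^2;Y_1^2\le x]$ is slowly varying. Thus $F\in\DAN$. \qed

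\subsection{Proofs of Corollaries \ref{cor:moment} and \ref{cor:stud}}

\begin{proof}[Proof of Corollary \ref{cor:moment}]
Let the variance be finite. By Theorem~\ref{thm:clt}(c), we need only check \eqref{eq:sharp}. For $I_n$, it follows at once from \eqref{eq:side}.

For $r_n$, we have $N\ge\|B\|_F/2\to\infty$, and Lemma~\ref{lem:graph}(c) gives $|\mu(r_n)|^3/\sigma^2(r_n)=O(\sqrt N/\|B\|_F^2)$. A node with $1\le d_i\le\sqrt N/12$ has $\sum_ja_{ij}\pi_j\le\sqrt{d_i}\,\|\pi\|\le1/2$. Hence $\sum_ja_{ij}B_{ij}\ge d_i/2$, and its row of $B$ contains an entry of at least $1/2$. If no node is isolated, this gives $\|B\|_F^2\ge(n-12\sqrt N)/4$. On the other hand, \eqref{eq:side} gives $\|B\|_F^2\ge N^2/(Cn^2)$. One of these two bounds is at least of order $N^{2/3}$, which proves \eqref{eq:sharp}.

Now let the variance be infinite. If $F\notin\DAN$, the cycle satisfies \eqref{eq:spec}, \eqref{eq:side} and \eqref{eq:deg}, and convergence fails by Theorem~\ref{thm:iff}(c). If $F\in\DAN$, take $k=\lfloor L_n\rfloor$ disjoint edges and leave the other nodes isolated. Slow variation gives $k=o(n)$, and $k\to\infty$. Here $\|B\|\le1$ and $\|B\|_F^2\sim2k$, so \eqref{eq:spec} and \eqref{eq:side} hold. The edges carry a fraction $1-o(1)$ of $\sum b_{ij}^2$. Their endpoints have $q_i\ge1/(3k)$ for large $n$, so $\tau_i\le\ell(3L_n^2)/L_n\to0$. Hence $v_n\to0$, and $I_n^*\to0$ in probability by Theorem~\ref{thm:clt}(a).
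\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stud}]
Since $b\one=0$,
\[
\hat Y^\top b^\circ\hat Y=Y^\top b^\circ Y+2(\pi^\top Y)(e^\top Y)+(\tr b)(\pi^\top Y)^2 .
\]
The last two terms are $o_P(L_n)$, by $\E|e^\top X|\le14$ and the estimates preceding \eqref{eq:repr}. Thus $\hat Y^\top b^\circ\hat Y/L_n\simeq\Nor(0,2v_n)$. Lemma~\ref{lem:quad}, with $z=-(\pi^\top X)\one$, gives $L_n^{-2}\sum_{i\ne j}b_{ij}^2\hat Y_i^2\hat Y_j^2=v_n+o_P(1)$. Slutsky's lemma completes the proof.
\end{proof}

\section*{Conclusion}

For attributes with a finite variance, the standard normal limit of Moran's $I$ and of assortativity is characterized by two conditions on the network, \eqref{eq:spec} and \eqref{eq:sharp}, outside the exceptional cases of Section~\ref{sec:exc}. For attributes with an infinite variance in the domain of attraction of the normal law, the tail and the topology act together through $v_n$, $\theta_n$ and $\beta_n$. Under the spectral condition, this can only make Moran's test conservative, but it can make the assortativity test reject too often.

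Two questions are not settled here. First, the necessity of $F\in\DAN$ for Moran's $I$ is proved only under \eqref{eq:deg}, and we do not know whether that condition can be dropped. Second, for the assortativity of an attribute with an infinite variance, we have the limit law when $F\in\DAN$, \eqref{eq:spec} holds and $\liminf\theta_n>0$, but no necessary and sufficient condition.

\begin{thebibliography}{99}

\bibitem{ARD} K. Ait Braham, L.-P. Rivest and T. Duchesne (2026). Asymptotic null distributions of Moran's $I$ and assortativity in large networks. arXiv:2610.08711.

\bibitem{Athreya} S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar and E. S. Roy (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

\bibitem{BGK} R. J. Bhansali, L. Giraitis and P. S. Kokoszka (2007). Convergence of quadratic forms with nonvanishing diagonal. \emph{Statist. Probab. Lett.} 77, 726--734.

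\bibitem{BDMM} B. B. Bhattacharya, S. Das, S. Mukherjee and S. Mukherjee (2022). Fluctuations of quadratic chaos. arXiv:2203.02850.

\bibitem{CO} A. D. Cliff and J. K. Ord (1981). \emph{Spatial Processes: Models and Applications}. Pion, London.

\bibitem{CSW} M. Cs\"org\H{o}, B. Szyszkowicz and Q. Wang (2003). Donsker's theorem for self-normalized partial sums processes. \emph{Ann. Probab.} 31, 1228--1240.

\bibitem{DR85} R. Davis and S. Resnick (1985). More limit theory for the sample correlation function of moving averages. \emph{Stochastic Process. Appl.} 20, 257--279.

\bibitem{DR86} R. Davis and S. Resnick (1986). Limit theory for the sample covariance and correlation functions of moving averages. \emph{Ann. Statist.} 14, 533--558.

\bibitem{deJong} P. de Jong (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

\bibitem{DHY} Z. Dong, J. Heiny and J. Yao (2026). Quadratic form of heavy-tailed self-normalized random vector with applications in $\alpha$-heavy Mar\v{c}enko--Pastur law. arXiv:2603.07132.

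\bibitem{FKN} E. Friedgut, G. Kalai and A. Naor (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.} 29, 427--437.

\bibitem{GGM} E. Gin\'e, F. G\"otze and D. M. Mason (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25, 1514--1531.

\bibitem{GK} I. C. Gohberg and M. G. Krein (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, Providence.

\bibitem{HH} P. Hall and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.

\bibitem{KP} H. H. Kelejian and I. R. Prucha (2001). On the asymptotic distribution of the Moran $I$ test statistic with applications. \emph{J. Econometrics} 104, 219--257.

\bibitem{McLeish} D. L. McLeish (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

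\bibitem{Moran} P. A. P. Moran (1950). Notes on continuous stochastic phenomena. \emph{Biometrika} 37, 17--23.

\bibitem{Newman} M. E. J. Newman (2003). Mixing patterns in networks. \emph{Phys. Rev. E} 67, 026126.

\bibitem{OBrien} G. L. O'Brien (1980). A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{J. Appl. Probab.} 17, 539--545.

\bibitem{Pinelis} I. Pinelis (2018). The exp-normal distribution is infinitely divisible. arXiv:1803.09838.

\bibitem{Rotar} V. I. Rotar' (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 511--530.

\bibitem{Sen} A. Sen (1976). Large sample-size distribution of statistics used in testing for spatial correlation. \emph{Geogr. Anal.} 8, 175--184.

\end{thebibliography}

\end{document}
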